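\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Paying for uncertain outcomes: sharp worst-case regret of stochastic sampling Bayesian optimization with Mat\'ern priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many design problems the experimenter picks a distribution, and the candidate that gets tested is a random draw from it.
Tonner, Samarov and Kusne stated a regret bound of order $\sqrt{T\beta_T\gamma_T\kappa}$ for this setting, where $\beta_T$ is a confidence parameter, $\gamma_T$ is the information gain, and $\kappa$ bounds the sampling densities relative to uniform.
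Here we determine how far the bound can be lowered, measuring expected regret under the Gaussian process prior against the best available distribution.
For a Mat\'ern prior of any smoothness $\nu$ on $[0,1]^d$ with Gaussian noise, the optimal regret in the worst case over sampling families has exact order $T^{(\nu+d)/(2\nu+d)}\asymp\sqrt{T\gamma_T}$.
Thompson sampling achieves this on every family, with no logarithm and no dependence on $\kappa$, and a nearly uniform family chosen for the horizon forces it on every algorithm.
Additionally, for non-increasing $\omega_T$, a single family with bounded densities can force regret of order $\omega_T\sqrt{T\gamma_T}$ at all horizons if and only if $\sum_T\omega_T^2/T<\infty$.
Finally, for general kernels, $\beta_T\kappa$ can be replaced by $\log\kappa$, which is sharp in the worst case.
\end{abstract}

\section{Introduction}

Experimental design does not always allow a chosen prototype to be built exactly. In mutagenesis, for instance, one selects a randomization protocol and then sees which variants it produced. Tonner, Samarov and Kusne \cite{tsk} modeled this as \emph{stochastic sampling} Bayesian optimization (SSBO). The learner selects a distribution from a known family, then observes a draw from it together with a noisy value of the objective. Their regret bound is the classical one for Bayesian optimization (BO), multiplied by a penalty that grows with the largest available density.

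Since then, the classical bound has proved loose for ordinary BO. Under a Mat\'ern prior it has order $T^{(\nu+d)/(2\nu+d)}$, while for $\nu>2$ the true regret has order $\sqrt T$, both up to logarithms \cite{iwazaki,takeno,zheng}. This raises two questions about SSBO. Does the same improvement carry over? And is the density penalty the real cost of sampling inputs at random?

In this paper we answer both questions negatively for Mat\'ern priors, in the worst case over families. We construct families with densities between $1/2$ and $3/2$ on which every algorithm has expected regret at least of order $T^{(\nu+d)/(2\nu+d)}$. For $\nu>2$, stochastic sampling can therefore be polynomially harder than exact sampling. We then prove that Thompson sampling matches this order on every family, so that both the density penalty and the logarithm disappear. Next, we characterize the monotone rates that one fixed family of bounded densities can force at all horizons. Finally, we find the worst-case density penalty for general kernels.

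\section{Background}

\paragraph{Gaussian processes}
Let $D$ be a finite set or $[0,1]^d$, with uniform probability measure $\lambda$. The objective $f$ is a centered Gaussian process (GP) with continuous paths and kernel $k$, where $k(x,x)\le1$. Observations carry independent $N(0,\sigma^2)$ noise with $\sigma>0$. After $t$ observations the posterior has mean $\mu_t$, kernel $k_t$ and variance $\sigma_t^2(x)=k_t(x,x)$. The information gain is
\[
\gamma_T=\max_{x_1,\dots,x_T\in D}\tfrac12\log\det\big(I+\sigma^{-2}[k(x_i,x_j)]\big).
\]
By the \emph{Mat\'ern case} we mean that $D=[0,1]^d$ and $k$ is a Mat\'ern kernel with smoothness $\nu>0$ and a fixed length scale. We then write
\[
\alpha=\frac{\nu}{2\nu+d}.
\]
Janz, Akhavan and Tsybakov \cite{janz} showed that $\gamma_T\asymp T^{d/(2\nu+d)}$ in this case, so $\sqrt{T\gamma_T}\asymp T^{1-\alpha}$.

\paragraph{Bayesian optimization}
With exact inputs, upper confidence bounds \cite{srinivas} and Thompson sampling \cite{rvr} have regret $O(\sqrt{T\gamma_T\log T})$ under smoothness assumptions. For Mat\'ern priors with $\nu>2$, this has been lowered to $\sqrt T$ times logarithms, with high probability \cite{iwazaki,takeno} and in expectation \cite{zheng}. The corresponding Bayesian lower bound has order $\sqrt T$ \cite{scarlett,zheng}. Larger lower bounds, of order $\sqrt{T\gamma_T}$ up to logarithms, are known for the worst function in a ball of the reproducing kernel Hilbert space \cite{sbc,ma}. They use specially chosen objectives and do not apply to a draw from the prior.

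\paragraph{Uncertain inputs}
Oliveira, Ott and Ramos \cite{oliveira} and Kirschner and Krause \cite{kirschner} bound regret under random inputs or contexts for objectives of bounded Hilbert norm. Their bounds involve the information gain and a confidence width, and already avoid a density factor. Without a kernel, the SSBO observation model is known as mediator feedback. There, Eldowa et al.\ \cite{eldowa} bound regret through the number of distributions and their $\chi^2$-capacity, and through Shannon capacity under full information. We instead keep the GP prior of \cite{tsk} fixed and ask which sampling families are hardest.

\paragraph{Techniques}
Our lower bounds use Assouad's method \cite{tsybakov}. Combining all scales in one instance follows the idea of individual lower rates in regression \cite{antos}, although here the scales must be placed in the family because the objective is not ours to choose. Our $\log\kappa$ bound applies the selection bias inequality of Russo and Zou \cite{rz}. Its sharpness is shown by a variant of the Gaussian linear bandit lower bound \cite{rt}. The Mat\'ern upper bound uses soft maxima and Gaussian integration by parts, as is common for spin glasses \cite{chatterjee}, and a multiscale version of the low-rank decompositions in \cite{janz}.

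\section{Limits of optimization via stochastic samples}

A \emph{family} is a nonempty, weakly compact set $\Pi$ of probability measures on $D$. Let $\kappa\in[1,\infty]$ be the smallest number with $\pi\le\kappa\lambda$ for all $\pi\in\Pi$, with $\kappa=\infty$ if there is none. In the notation of \cite{tsk}, $\kappa$ is $\pi^*|D|$ for discrete domains and $\pi^*V$ for continuous ones.

At iteration $t$, an algorithm chooses $\pi_t\in\Pi$ using the past and independent randomness. It then observes $x_t\sim\pi_t$ and a noisy value $y_t$ of $f(x_t)$. Write $\ip{\pi}{g}=\int g\,d\pi$, and let $\pi_g$ be a measurably chosen maximizer of $\ip{\pi}{g}$ over $\Pi$. As in the proofs of \cite{tsk}, the benchmark is the best available distribution:
\[
\mathcal R_T=\sum_{t=1}^T\ip{\pi_f-\pi_t}{f},\qquad R_T=\E\,\mathcal R_T .
\]
The expectation includes the prior. All our upper bounds concern the following procedure.

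\begin{center}
\fbox{\parbox{0.85\textwidth}{
\textbf{Thompson sampling for SSBO.} For $t=1,2,\dots$:\\
\hspace*{1em}draw $\tilde f$ from the current posterior and choose $\pi_t=\pi_{\tilde f}$;\\
\hspace*{1em}observe $(x_t,y_t)$ and update the posterior.}}
\end{center}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\nu$, $d$, the length scale and $\sigma$. They may change from line to line, and they never depend on $\Pi$.

\subsection{Bounding expected regret from both sides}

Call a family \emph{nearly uniform} if all of its members have densities with values in $[1/2,3/2]$.

\begin{theorem}\label{thm:main}
In the Mat\'ern case, the following hold for every $T\ge1$.
\begin{itemize}
\item[(a)] On every family, Thompson sampling has $R_T\le CT^{1-\alpha}$.
\item[(b)] There is a finite nearly uniform family, depending on $T$, on which every algorithm has $R_T\ge cT^{1-\alpha}$ and $\Pr(\mathcal R_T\ge cT^{1-\alpha})\ge c$.
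\end{itemize}
\end{theorem}

Where its smoothness assumption holds, the high-probability bound stated in \cite{tsk} has order $T^{1-\alpha}\sqrt{\kappa\log T}$. Part (b) shows that no algorithm improves the exponent. This includes stochastic batch algorithms, which are special cases of sequential ones. Part (a) removes both remaining factors in expectation.\footnote{We use no result of \cite{tsk}. Lemma 1 there equates the information gain with a sum over posterior variances at one fixed point, which can fail when that point is uncorrelated with all sampled inputs.}

A confidence band valid for all designs would not give part (a), since for Mat\'ern kernels such a band needs a width of order $\sqrt{\log t}$ posterior standard deviations \cite{zheng}. We show instead that $\pi_f$ cannot concentrate on the rare points where the fine-scale error is unusually large (Lemma \ref{lem:key}). The coarser fluctuations of $f$ are much larger, and they limit how strongly the optimizer reacts to the finer ones.

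\subsection{Fixing one family for all horizons}

In practice the family is fixed before the budget is known. Say that $\Pi$ \emph{forces} a sequence $(\omega_T)$ if there is $c'>0$ such that $R_T\ge c'\omega_TT^{1-\alpha}$ for every $T$ and every algorithm.

\begin{theorem}\label{thm:test}
In the Mat\'ern case, let $(\omega_T)$ be positive and non-increasing. The following are equivalent:
\begin{itemize}
\item[(i)] $\sum_T\omega_T^2/T<\infty$;
\item[(ii)] some nearly uniform family forces $(\omega_T)$;
\item[(iii)] some family with $\kappa<\infty$ forces $(\omega_T)$.
\end{itemize}
Moreover, on every family with $\kappa<\infty$, Thompson sampling satisfies
\begin{equation}\label{eq:budget}
\sum_{T\ge1}\frac1T\Big(\frac{R_T}{T^{1-\alpha}}\Big)^2\le C\log\kappa .
\end{equation}
\end{theorem}

For example, a family with bounded densities can force regret of order $T^{1-\alpha}/\log^a(eT)$ exactly when $a>1/2$.

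\subsection{The density penalty for general kernels}

\begin{theorem}\label{thm:general}
(a) For every kernel as in Section 2 and every family with $\kappa<\infty$, Thompson sampling has
\[
R_T\le2\sqrt{\frac{T\gamma_T\log\kappa}{\log(1+\sigma^{-2})}} .
\]
(b) For all positive integers $M,b$ and $T\ge\sigma^2Mb$, there is an instance on a finite domain with $\kappa=2^b$ and $\gamma_T\le Mb$ on which every algorithm has
\[
R_T\ge c\,\sigma b\sqrt{MT}\ge c\,\sigma\sqrt{T\gamma_T\log\kappa}.
\]
Here $c$ is an absolute constant.
\end{theorem}

The independence from $\kappa$ in Theorem \ref{thm:main}(a) thus relies on the structure of the Mat\'ern prior. It cannot be deduced from the size of $\gamma_T$. All three theorems are proved in the appendix.

\section{Hard sampling families}\label{sec:hard}

\paragraph{Cancelling the smooth part}
Let $\Q_m$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-m}$, called cells of level $m$. Put
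\[
\epsilon_m=2^{-\nu m},\qquad s=\nu+d/2,\qquad n=\lceil s\rceil .
\]
Let $\psi(x)=(-1)^{e_1+\dots+e_n}$, where $e_1,e_2,\dots$ are the binary digits of the first coordinate of $x$. This is Prouhet's sign pattern. It is orthogonal to every polynomial of degree less than $n$, because each term in the digit expansion of such a polynomial omits one of $e_1,\dots,e_n$. For a cell $Q$, let $\psi_Q$ be $\psi$ rescaled to $Q$, with values $\pm1$ on $Q$ and $0$ elsewhere.

\paragraph{One scale}
Consider the densities $1+a\sum_{Q\in\Q_m}\theta_Q\psi_Q$, with $a$ small and arbitrary signs $\theta_Q$. Because $\psi_Q$ cancels polynomials, the correct sign in each cell depends on a signal of size $\epsilon_m$. Each cell receives about $T2^{-dm}$ samples whatever the learner does. A constant fraction of the signs therefore stays wrong until $T\asymp2^{(2\nu+d)m}$, at which point $\epsilon_m\asymp T^{-\alpha}$.

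\paragraph{All scales}
Adding such perturbations over all levels keeps the densities bounded if their weights are summable. Theorem \ref{thm:test} needs weights that are only square summable, so we stop adding wherever the sum has become large.

Fix an integer $q\ge n$, a number $\eta\in(0,1]$, and weights $a_m\ge0$ that vanish unless $m\in\{0,q,2q,\dots\}$, with $\sum_m a_m^2\le\eta/16$. Let $\theta$ assign a sign to every cell of these levels. Starting from $S_0=0$, define
\begin{equation}\label{eq:family}
S_{m+q}=S_m+a_m\sum_{Q\in\Q_m\text{ active}}\theta_Q\psi_Q,
\end{equation}
where $Q\in\Q_m$ is \emph{active} if $|S_m|\le1/4$ on $Q$. Since $q\ge n$, the function $S_m$ is constant on cells of level $m$. Hence, for every $\theta$, the sequence $(S_m)$ is a martingale under $\lambda$ with
\[
|S_m|\le\tfrac12,\qquad \int S_m^2\,d\lambda\le\eta/16 .
\]
By Chebyshev's inequality, at most a fraction $\eta$ of the cells of any level are inactive.

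Let $\pi_\theta$ have density $1+\lim_mS_m$, and let $\Pi(a)=\{\pi_\theta\}$. This family is nearly uniform. It is compact, because $S_m$ depends on finitely many signs and converges in $L^2$ uniformly in $\theta$.

\section{Conclusion}

Under a Mat\'ern prior, the worst-case expected regret of SSBO has exact order $\sqrt{T\gamma_T}$, and nearly uniform distributions already attain it. The cost comes from the number of fine-scale choices a family offers, and large densities do not increase its order. Our hard families are large and have discontinuous densities. The lower bounds do not apply to the particular Gaussian and mutagenesis families simulated in \cite{tsk}.

\begin{thebibliography}{99}\small
\bibitem{antos} A. Antos, L. Gy\"orfi, M. Kohler. Lower bounds on the rate of convergence of nonparametric regression estimates. \emph{J. Statist. Plann. Inference} 83, 2000.
\bibitem{chatterjee} S. Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
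\bibitem{dupont} T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.} 34, 1980.
\bibitem{eldowa} K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.
\bibitem{houdre} C. Houdr\'e, V. P\'erez-Abreu, D. Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. \emph{J. Fourier Anal. Appl.} 4, 1998.
\bibitem{iwazaki} S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. \emph{NeurIPS}, 2025.
\bibitem{janz} D. Janz, A. Akhavan, A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
\bibitem{kirschner} J. Kirschner, A. Krause. Stochastic bandits with context distributions. arXiv:1906.02685, 2019.
\bibitem{ma} C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
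\bibitem{oliveira} R. Oliveira, L. Ott, F. Ramos. Bayesian optimisation under uncertain inputs. arXiv:1902.07908, 2019.
\bibitem{rt} P. Rusmevichientong, J. N. Tsitsiklis. Linearly parameterized bandits. \emph{Math. Oper. Res.} 35, 2010.
\bibitem{rvr} D. Russo, B. Van Roy. Learning to optimize via posterior sampling. \emph{Math. Oper. Res.} 39, 2014.
\bibitem{rz} D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem{scarlett} J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. \emph{ICML}, 2018.
\bibitem{sbc} J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. \emph{COLT}, 2017.
\bibitem{srinivas} N. Srinivas, A. Krause, S. M. Kakade, M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. \emph{IEEE Trans. Inform. Theory} 58, 2012.
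\bibitem{takeno} S. Takeno, S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
\bibitem{tsk} P. D. Tonner, D. V. Samarov, A. G. Kusne. Designing over uncertain outcomes with stochastic sampling Bayesian optimization. arXiv:1911.02106, 2019.
\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{wendland} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2004.
\bibitem{zheng} Y. Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Precursors}

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|_k$. Recall that $\|u\|_\infty\le\|u\|_k$. We write $|w|$ for the Euclidean norm, $\|u\|_Q=\sup_Q|u|$, and $y_\pm=\max(\pm y,0)$.

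\begin{lemma}\label{lem:split}
Suppose $\|\sum_{i\le N}w_iu_i\|_k\le|w|$ for all $w\in\mathbb R^N$. Then $f$ can be realized as $g+\sum_i\zeta_iu_i$, where $g$ is a continuous centered GP and $\zeta$ is an independent standard normal vector.
\end{lemma}
\begin{proof}
By duality, $\sum_i\ip{u_i}{h}_k^2\le\|h\|_k^2$ for all $h\in\mathcal H$. Hence $k-\sum_iu_i\otimes u_i$ is positive semidefinite, and we give $g$ this kernel. The sum has kernel $k$, so it has a continuous version, and then so does $g$.
\end{proof}

\begin{lemma}\label{lem:testing}
Let two fixed objectives $f_+,f_-$ agree outside a set $A$ and differ by at most $\Delta$ on $A$. Suppose $T\Delta^2\sup_{\pi\in\Pi}\pi(A)\le\sigma^2$. Then any sign $\theta$ that an algorithm computes from at most $T$ observations satisfies
$\Pr_{f_+}(\theta=-1)+\Pr_{f_-}(\theta=1)\ge1/2$.
\end{lemma}
\begin{proof}
By the chain rule, the relative entropy between the two laws of the history is at most $T\sup_\pi\pi(A)\Delta^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.
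\end{proof}

In the Mat\'ern case, $\mathcal H$ consists of the restrictions to $D$ of functions in $H^s(\mathbb R^d)$, and $\|\cdot\|_k$ is equivalent to the quotient norm \cite[Ch.~10]{wendland}. Let $P_m$ be the $L^2(\lambda)$ projection onto functions that are polynomials of total degree less than $n$ on each cell of $\Q_m$.

\begin{lemma}
In the Mat\'ern case, for $m\ge0$, $u\in\mathcal H$ and $\phi\in C_c^\infty(\mathbb R^d)$,
\begin{align}
\sum_{Q\in\Q_m}\|u-P_mu\|_Q^2&\le C\epsilon_m^2\|u\|_k^2,\label{eq:approx}\\
\Big\|\sum_{z\in\mathbb Z^d}w_z\phi(2^m\cdot-z)\Big\|_k&\le C_\phi\,\epsilon_m^{-1}|w|.\label{eq:bumps}
\end{align}
\end{lemma}
\begin{proof}
On the unit cube, Sobolev embedding ($s>d/2$) and the Bramble--Hilbert lemma for real $s$ \cite{dupont} give $\|u-P_0u\|_\infty\le C|u|_{H^s}$, where $|\cdot|_{H^s}$ is the top-order seminorm. Rescaling gives $\|u-P_mu\|_Q\le C\epsilon_m|u|_{H^s(Q)}$. Since $\sum_Q|u|^2_{H^s(Q)}\le|u|^2_{H^s(D)}\le C\|u\|_k^2$, we obtain \eqref{eq:approx}.

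For $m=0$, the translates of $\phi$ have bounded overlap, so their weighted sum has $H^n(\mathbb R^d)$ norm at most $C_\phi|w|$. This also bounds its $H^s$ norm. Dilation by $2^m$ multiplies the $H^s(\mathbb R^d)$ norm by at most $2^{m(s-d/2)}=\epsilon_m^{-1}$, which gives \eqref{eq:bumps}.
\end{proof}

For Thompson sampling, let $\F_t$ be the history through iteration $t$ and let $\bar\pi_t=\E[\pi_f\mid\F_t]$. Define
\[
r_t=\E\ip{\pi_f}{f-\mu_t},\qquad v_t=\E\ip{\pi_f}{\sigma_t^2},\qquad
\delta_t=\E\iint k_t(x,y)^2\,\bar\pi_t(dx)\bar\pi_t(dy).
\]
Given $\F_t$, the choice $\pi_{t+1}$ has the law of $\pi_f$, the point $x_{t+1}$ has law $\bar\pi_t$, and both are independent of $f$. Also $\sigma_t^2(x)-\sigma_{t+1}^2(x)=k_t(x,x_{t+1})^2/(\sigma^2+\sigma_t^2(x_{t+1}))$. Therefore
\begin{equation}\label{eq:ts}
R_T=\sum_{t=0}^{T-1}r_t,\qquad v_t=\E\sigma_t^2(x_{t+1}),\qquad v_t-v_{t+1}\ge\frac{\delta_t}{1+\sigma^2}.
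\end{equation}

\subsection{General kernels and a discrete example}

This section proves Theorem \ref{thm:general}. Assume $\kappa<\infty$. Let $\F_\infty$ be generated by $f$ and the whole history, so that $\mu_\infty=f$ and $r_\infty=0$. For $t\le\infty$, let $p_t$ be a jointly measurable density of $\bar\pi_t$, and put $I_t=\E\int p_t\log p_t\,d\lambda$. By Jensen's inequality, $I_t$ is non-decreasing and lies in $[0,\log\kappa]$.

\begin{lemma}[Adapted from \cite{rz}]\label{lem:entropy}
For $0\le t<u\le\infty$, we have $r_t-r_u\le\sqrt{2v_t(I_u-I_t)}$.
\end{lemma}
\begin{proof}
Put $Z=\mu_u-\mu_t$, so that $r_t-r_u=\E\int p_uZ\,d\lambda$. Fix $x$ and $a>0$, and omit $x$ from the notation. Since $Z=\E[f-\mu_t\mid\F_u]$, Jensen's inequality gives $\E[e^{aZ}\mid\F_t]\le e^{a^2\sigma_t^2/2}$. As $\E[p_u\mid\F_t]=p_t$, the variational formula for entropy yields
\[
a\,\E[p_uZ\mid\F_t]\le\E[p_u\log p_u\mid\F_t]-p_t\log p_t+p_ta^2\sigma_t^2/2 .
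\]
Integrating gives $a(r_t-r_u)\le I_u-I_t+a^2v_t/2$. Now optimize $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
(a) Taking $u=\infty$ gives $r_t\le\sqrt{2v_t\log\kappa}$. Every input sequence satisfies $\sum_{t<T}\sigma_t^2(x_{t+1})\le2\gamma_T/\log(1+\sigma^{-2})$ \cite[Lemmas 5.3 and 5.4]{srinivas}. The claim follows from \eqref{eq:ts} and Cauchy--Schwarz.

(b) Let $D=\{1,\dots,M\}\times\{\pm1\}^b$ and $f(i,z)=\varepsilon\sum_{l\le b}\zeta_{il}z_l$, where the $\zeta_{il}$ are independent standard normal variables and $\varepsilon^2=\sigma^2M/(4T)$. Then $k(x,x)=b\varepsilon^2\le1$ and $\gamma_T\le Tb\varepsilon^2/(2\sigma^2)\le Mb$. For $\theta\in\{\pm1\}^{M\times b}$, let $\pi_\theta$ be uniform on the $M$ points $(i,\theta_i)$. This family has $\kappa=2^b$.

Choosing $\theta$ incurs regret $(2\varepsilon/M)\sum_{i,l}(\theta_{il}\zeta_{il})_-$. Fix all coefficients except $\zeta_{il}$. For $y\in[0,1]$, the objectives with $\zeta_{il}=\pm y$ differ by at most $2\varepsilon$, and only on a set to which every $\pi_\theta$ gives probability $1/M$. Lemma \ref{lem:testing} applies, so at each iteration up to $T$,
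\[
\E(\theta_{il}\zeta_{il})_-\ge\frac12\int_0^1y\,\frac{e^{-y^2/2}}{\sqrt{2\pi}}\,dy .
\]
Hence $R_T$ is at least an absolute constant times $T\varepsilon b=\sigma b\sqrt{MT}/2$.
\end{proof}

\subsection{Mat\'ern upper bound}

This section proves Theorem \ref{thm:main}(a). The family is arbitrary.

Fix a constant $L$. For $m\ge0$, call a finite sum $\xi=\sum_i\zeta_iu_i$ a \emph{level-$m$ component} of $f$ if there is a $\sigma$-field $\G$ with the following properties. The functions $u_i$ and $f-\xi$ are $\G$-measurable, the vector $\zeta$ is standard normal and independent of $\G$, and every $u_w=\sum_iw_iu_i$ satisfies
\begin{equation}\label{eq:component}
\|u_w\|_k\le|w|,\qquad\sum_{Q\in\Q_m}\|u_w\|_Q^2\le L\epsilon_m^2|w|^2 .
\end{equation}
The conditional standard deviation of $\xi$ is $\varsigma=(\sum_iu_i^2)^{1/2}\le\sqrt L\,\epsilon_m$. Constants in the next two lemmas may also depend on $L$.

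\begin{lemma}\label{lem:local}
Let $\xi$ be a level-$m$ component, let $j\ge1$ be an integer, and put $\tau=2\sqrt{(2d+\nu)j}$. If a nonempty set $U\subset D$ lies in a cube of side $2^{1+j-m}$, then
\[
\E\Big[\sup_U(\xi-\tau\varsigma)\Bigm|\G\Big]\le C\sqrt j\,\epsilon_{m+j}.
\]
\end{lemma}
\begin{proof}
We work conditionally on $\G$. Let $i\ge m+j$, and suppose that $g(x)=\ip{\varphi(x)}{\zeta}$ is a polynomial of degree less than $n$ on each cell of $\Q_i$. On one cell, the vectors $\varphi(x)$ span a space of bounded dimension. Let $W$ be the largest norm of the projection of $\zeta$ onto such a space, among the at most $C2^{2d(i-m)}$ cells meeting $U$. Then
\begin{equation}\label{eq:W}
|g|\le W|\varphi|\ \text{ on }U,\qquad \E e^{W^2/4}\le C2^{2d(i-m)},\qquad \E W\le C\sqrt{i-m}.
\end{equation}

For $g=(P_i-P_{i-1})\xi$, we have $|\varphi|\le C\epsilon_i$ by \eqref{eq:approx} and \eqref{eq:component}. Since $P_i\xi\to\xi$ uniformly,
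\[
\E\sup_U|\xi-P_{m+j}\xi|\le C\sum_{i>m+j}\epsilon_i\sqrt{i-m}\le C\sqrt j\,\epsilon_{m+j}.
\]
For $g=P_{m+j}\xi$, we likewise have $|\varphi|\le\varsigma+C\epsilon_{m+j}$. Thus on $U$,
\[
P_{m+j}\xi-\tau\varsigma\le C\epsilon_m(W-\tau)_++C\epsilon_{m+j}W .
\]
By \eqref{eq:W}, $\E(W-\tau)_+\le C2^{2dj}e^{-\tau^2/4}\le C2^{-\nu j}$ and $\E W\le C\sqrt j$. Adding the two estimates finishes the proof.
\end{proof}

The next lemma is the main step. A union bound over all cells would cost a factor $\sqrt{m+j}$, and the lemma removes the dependence on $m$.

\begin{lemma}\label{lem:key}
For every level-$m$ component $\xi$ and every integer $j\ge1$,
\[
\E\ip{\pi_f}{\xi}\le C\sqrt j\,\big(\E\ip{\pi_f}{\varsigma}+\epsilon_{m+j}\big).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: smoothing.}
Fix a probability measure $\Lambda$ on $\Pi$ with full support, and let $K>0$. For continuous $g$, let $\Lambda_g(d\pi)\propto e^{K\ip{\pi}{g}}\Lambda(d\pi)$, and let $\rho_g=\int\pi\,\Lambda_g(d\pi)$. The derivative of $g\mapsto\ip{\rho_g}{u}$ in direction $u'$ is
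\[
H_g(u,u')=K\operatorname{Cov}_{\Lambda_g}\big(\ip{\pi}{u},\ip{\pi}{u'}\big).
\]
This is a bounded positive semidefinite form with $H_g(1,1)=0$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
B:=\E\ip{\rho_f}{\xi}=\E\sum_iH_f(u_i,u_i)\in[0,\infty).
\end{equation}
No constant below depends on $K$ or $\Lambda$.

Fix a nonnegative $\chi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. For $l\ge0$, the functions $\chi_{l,z}=\chi(2^l\cdot-z)$ with $z\in\{0,\dots,2^l\}^d$ form a partition of unity on $D$. For $l<0$, we use the partition consisting of the single function $1$. Define
\[
h_l=\E\sum_zH_f(\chi_{l,z},\chi_{l,z}),
\]
so that $h_l=0$ for $l<0$.

\emph{Step 2: comparison with a coarser level.}
Write $\chi_z=\chi_{m-j,z}$ and $U_z=\{x\in D:\chi_z(x)>0\}$. With $\tau$ as in Lemma \ref{lem:local}, put
\[
Y_z=\ip{\rho_f}{\chi_z},\qquad Z_z=\sup_{U_z}(\xi-\tau\varsigma).
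\]
We have $\xi\le\tau\varsigma+\sum_z\chi_zZ_z$, and the $Y_z$ are nonnegative with sum one. Lemma \ref{lem:local} therefore gives
\begin{equation}\label{eq:B}
B\le\tau\,\E\ip{\rho_f}{\varsigma}+C\sqrt j\,\epsilon_{m+j}+\E\sum_z\operatorname{Cov}(Y_z,Z_z\mid\G).
\end{equation}
Each cell of $\Q_m$ meets at most $2^d$ of the sets $U_z$. By \eqref{eq:component},
\[
\sum_z|Z_z(\zeta+w)-Z_z(\zeta)|^2\le2^d\sum_{Q\in\Q_m}\|u_w\|_Q^2\le C\epsilon_m^2|w|^2 .
\]
So the Jacobian $J$ of $\zeta\mapsto(Z_z)_z$ has operator norm at most $C\epsilon_m$ almost everywhere.

For Lipschitz functions $Y,Z$ of a standard normal vector, the Gaussian covariance identity \cite{houdre} states that
\[
\operatorname{Cov}(Y,Z)=\int_0^1\E\ip{\nabla Y(\zeta)}{\nabla Z(\zeta^a)}\,da,\qquad \zeta^a=a\zeta+\sqrt{1-a^2}\,\zeta',
\]
where $\zeta'$ is an independent copy of $\zeta$. Here $\partial_iY_z=H_f(\chi_z,u_i)$. Let $G$ be the positive semidefinite matrix $[H_f(u_i,u_{i'})]$, and evaluate $J$ at $\zeta^a$. Cauchy--Schwarz for the form $H_f$ gives
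\[
\sum_zH_f\Big(\chi_z,\sum_iJ_{zi}u_i\Big)\le\Big(\sum_zH_f(\chi_z,\chi_z)\Big)^{1/2}\big(\operatorname{tr}JGJ^\top\big)^{1/2}.
\]
Now $\operatorname{tr}JGJ^\top\le C\epsilon_m^2\operatorname{tr}G$, and $\E\operatorname{tr}G=B$ by \eqref{eq:stein}. The last term of \eqref{eq:B} is thus at most $C\epsilon_m\sqrt{h_{m-j}B}\le B/2+C\epsilon_m^2h_{m-j}$. Rearranging,
\begin{equation}\label{eq:recursion}
B\le C\sqrt j\,\big(\E\ip{\rho_f}{\varsigma}+\epsilon_{m+j}\big)+C\epsilon_m^2h_{m-j}.
\end{equation}

\emph{Step 3: bounding $h_l$.}
For $l\ge0$, take $u_z=c_1\epsilon_l\chi_{l,z}$ with a small constant $c_1\le1$. By \eqref{eq:bumps} and Lemma \ref{lem:split}, these functions define a level-$l$ component with $L=2^d$. For this component, \eqref{eq:stein} reads $B=c_1^2\epsilon_l^2h_l$. So \eqref{eq:recursion} gives, for every $j_0\ge1$,
\[
\epsilon_lh_l\le C\sqrt{j_0}+C2^{-\nu j_0}\,\epsilon_{l-j_0}h_{l-j_0},
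\]
with $C$ independent of $l$ and $j_0$. Fix $j_0$ with $C2^{-\nu j_0}\le1/2$. Since $h_l=0$ for $l<0$, induction shows that $\epsilon_lh_l$ is bounded by a constant. The last term of \eqref{eq:recursion} is therefore at most $C\epsilon_m^2/\epsilon_{m-j}=C\epsilon_{m+j}$. This proves the lemma with $\rho_f$ in place of $\pi_f$.

\emph{Step 4: removing the smoothing.}
Let $u$ be a monomial, scaled so that $\|u\|_k=1$, and write $f=g+\zeta u$ by Lemma \ref{lem:split}. The convex function $y\mapsto\max_\pi\ip{\pi}{g+yu}$ is almost surely differentiable at $\zeta$. In that event, all maximizers for $f$ have the same value of $\ip{\pi}{u}$. Moments determine a measure on $D$, so the maximizer $\pi_f$ is almost surely unique. As $\Pi$ is compact and $\Lambda$ has full support, $\rho_f\to\pi_f$ weakly when $K\to\infty$. Dominated convergence completes the proof.
\end{proof}

\begin{lemma}\label{lem:delta}
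For every $t\ge0$, we have $r_t\le C\delta_t^{\alpha/(1+2\alpha)}$ and $v_t\le C\delta_t^{2\alpha/(1+2\alpha)}$.
\end{lemma}
\begin{proof}
With $P_{-1}=0$, define
\[
\xi_m=\E[f\mid\F_t,P_mf]-\E[f\mid\F_t,P_{m-1}f],\qquad m\ge0 .
\]
By martingale convergence, $f-\mu_t=\sum_m\xi_m$ in expected supremum norm.

The Hilbert space of $k_t$ is $\mathcal H$ with squared norm $\|u\|_k^2+\sigma^{-2}\sum_{i\le t}u(x_i)^2$. In this norm, let $\mathcal V_m$ be the orthogonal complement of $\ker P_m$ in $\ker P_{m-1}$. These spaces decompose $\mathcal H$ orthogonally, and $\dim\mathcal V_m\le C2^{dm}$. Choose $\F_t$-measurable orthonormal bases $(u_{m,i})_i$ of them. By Gaussian conditioning, $\xi_m=\sum_i\zeta_{m,i}u_{m,i}$, where all the $\zeta_{m,i}$ are independent and standard normal given $\F_t$.

Each $\xi_m$ is a level-$m$ component, with $\G$ generated by $\F_t$ and the other $\xi_l$. The first condition in \eqref{eq:component} holds because the posterior norm dominates $\|\cdot\|_k$. For $m\ge1$, the second follows from \eqref{eq:approx} at level $m-1$, since $P_{m-1}$ vanishes on $\mathcal V_m$. For $m=0$ it follows from $\|u\|_\infty\le\|u\|_k$.

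Let $\varsigma_m^2=\sum_iu_{m,i}^2$ and $v_{t,m}=\E\ip{\pi_f}{\varsigma_m^2}=\E\ip{\bar\pi_t}{\varsigma_m^2}$, so that $v_t=\sum_mv_{t,m}$. Expanding $k_t$ in the full basis gives
\[
\iint k_t^2\,d\bar\pi_t\,d\bar\pi_t=\sum_{l,i,l',i'}\ip{\bar\pi_t}{u_{l,i}u_{l',i'}}^2\ge\sum_i\ip{\bar\pi_t}{u_{m,i}^2}^2\ge c\,2^{-dm}\ip{\bar\pi_t}{\varsigma_m^2}^2 .
\]
Hence $v_{t,m}\le C\min\{\epsilon_m^2,\,2^{dm/2}\sqrt{\delta_t}\}$.

Let $\ell\ge0$ be an integer with $\delta_t\le2^{-(4\nu+d)\ell}$; one exists because $\delta_t\le1$. Using the first bound for $m>\ell$ and the second for $m\le\ell$, we get $v_{t,m}\le C\epsilon_\ell^2\,2^{-c|m-\ell|}$. So $v_t\le C\epsilon_\ell^2$. Next, apply Lemma \ref{lem:key} to $\xi_m$ with $j=1+2|m-\ell|$. Since $m+j\ge\ell+|m-\ell|$,
\[
r_t\le C\sum_{m\ge0}\sqrt{1+2|m-\ell|}\,\big(\sqrt{v_{t,m}}+\epsilon_\ell2^{-\nu|m-\ell|}\big)\le C\epsilon_\ell .
\]
Take the largest admissible $\ell$, or let $\ell\to\infty$ if $\delta_t=0$. The claim follows because $\nu/(4\nu+d)=\alpha/(1+2\alpha)$.
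\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
By \eqref{eq:ts} and Lemma \ref{lem:delta}, $v_t-v_{t+1}\ge c\,v_t^{1+1/(2\alpha)}$. Convexity then gives $v_{t+1}^{-1/(2\alpha)}-v_t^{-1/(2\alpha)}\ge c$ whenever $v_{t+1}>0$. Since $v_0\le1$,
\begin{equation}\label{eq:variance}
v_t\le C(t+1)^{-2\alpha}.
\end{equation}
For $N\ge1$, \eqref{eq:ts} now gives $\sum_{t=N-1}^{2N-2}\delta_t\le CN^{-2\alpha}$. By Lemma \ref{lem:delta} and concavity,
\[
\sum_{t=N-1}^{2N-2}r_t\le CN\big(N^{-1-2\alpha}\big)^{\alpha/(1+2\alpha)}=CN^{1-\alpha}.
\]
Summing over the powers of two $N\le T$ proves the claim.
\end{proof}

\subsection{Mat\'ern lower bound}

This section proves Theorem \ref{thm:main}(b), using the families of Section \ref{sec:hard}.

\begin{lemma}\label{lem:lower}
There are constants $\eta,c_0\in(0,1]$ and $c_2,C_2>0$, independent of $q$ and of the weights, with the following property. Put $T_m=c_02^{(2\nu+d)m}$. For every $m\in\{0,q,2q,\dots\}$, every algorithm on $\Pi(a)$ and every $t\le T_m$,
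\[
\E\ip{\pi_f-\pi_t}{f}\ge c_2a_m\epsilon_m-C_2\sum_{i>m}a_i\epsilon_i .
\]
\end{lemma}
\begin{proof}
For $Q\in\Q_i$, let $A_Q(g)=2^{di}\int\psi_Qg\,d\lambda$. This functional vanishes on the range of $P_i$, so \eqref{eq:approx} gives $|A_Q(u)|\le C\epsilon_i\|u\|_k$. Thus $A_Q(f)$ is centered normal with
\begin{equation}\label{eq:coef}
\E A_Q(f)^2\le C\epsilon_i^2 .
\end{equation}

Let $\theta$ be the signs chosen at iteration $t$. We first show that
\begin{equation}\label{eq:wrong}
\E\big(\theta_QA_Q(f)\big)_-\ge c\,\epsilon_m\qquad\text{for every }Q\in\Q_m .
\end{equation}
Fix $\phi\in C_c^\infty((0,1)^d)$ with $\int\phi\psi>0$, and let $\phi_Q$ be its copy on $Q$. By \eqref{eq:bumps} and Lemma \ref{lem:split}, we can write $f=g+c_3\epsilon_m\zeta\phi_Q$ with $\zeta$ standard normal and independent of $g$. Then $A_Q(f)=A_Q(g)+c_4\epsilon_m\zeta$, where $c_3,c_4>0$ are constants.

By \eqref{eq:coef} and Chebyshev's inequality, $|A_Q(g)|\le C\epsilon_m$ with probability at least $1/2$. Given such a $g$, the variable $A_Q(f)/\epsilon_m$ has density at least $c$ on $[-1,1]$. For $y\in[0,1]$, the two objectives with $A_Q(f)=\pm y\epsilon_m$ agree outside $Q$ and differ by at most $C\epsilon_m$. Every member of the family gives $Q$ probability at most $\frac32 2^{-dm}$, and $t2^{-dm}\epsilon_m^2\le c_0$. So Lemma \ref{lem:testing} applies once $c_0$ is small. Integrating over $y$ and $g$ gives \eqref{eq:wrong}.

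Now let $\theta'$ agree with $\theta$, except that $\theta'_Q$ is the sign of $A_Q(f)$ for each $Q\in\Q_m$. In \eqref{eq:family}, the two choices have the same terms at levels below $m$ and the same active cells at level $m$. Hence
\begin{align*}
\ip{\pi_f-\pi_\theta}{f}&\ge\ip{\pi_{\theta'}-\pi_\theta}{f}\\
&\ge2a_m2^{-dm}\sum_{Q\in\Q_m\text{ active}}\big(\theta_QA_Q(f)\big)_--2\sum_{i>m}a_i2^{-di}\sum_{Q\in\Q_i}|A_Q(f)| .
\end{align*}
By \eqref{eq:coef}, the subtracted term has expectation at most $C\sum_{i>m}a_i\epsilon_i$. For every $\theta$, at most a fraction $\eta$ of the cells are inactive, so Cauchy--Schwarz gives
\[
\E\,2^{-dm}\sum_{Q\in\Q_m\text{ inactive}}|A_Q(f)|\le C\sqrt\eta\,\epsilon_m .
\]
With \eqref{eq:wrong}, the first term therefore has expectation at least $2a_m(c-C\sqrt\eta)\epsilon_m$. These constants do not depend on $\eta$, and a small $\eta$ gives the claim.
\end{proof}

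\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Take $q=n$, and let $m$ be the smallest nonnegative multiple of $q$ with $T\le T_m$. Then $T>T_{m-q}$, also when $m=0$, so $\epsilon_m\ge cT^{-\alpha}$. Let $a_m=\sqrt\eta/4$ be the only nonzero weight. The family is finite, and Lemma \ref{lem:lower} gives $R_T\ge cT\epsilon_m\ge cT^{1-\alpha}$.

Moreover, $0\le\mathcal R_T\le2Ta_m2^{-dm}\sum_{Q\in\Q_m}|A_Q(f)|$. Thus $\E\mathcal R_T^2\le C(T\epsilon_m)^2$ by \eqref{eq:coef}, and the Paley--Zygmund inequality gives $\Pr(\mathcal R_T\ge R_T/2)\ge c$.
\end{proof}

\subsection{Fixed families}

\begin{proof}[Proof of Theorem \ref{thm:test}]
\emph{(i) implies (ii).}
Choose $q\ge n$ so large that $C_2\sum_{i\ge1}2^{-\nu qi}\le c_2/2$. For $m\in\{0,q,2q,\dots\}$, put $a_m=c'\omega_{\lceil T_{m-q}\rceil}$. These weights are non-increasing. They are square summable by (i) and Cauchy condensation, so a small $c'>0$, depending on $\omega$, ensures $\sum_m a_m^2\le\eta/16$.

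Given $T$, take the smallest such $m$ with $T\le T_m$. Then $T>T_{m-q}$, so $a_m\ge c'\omega_T$ and $\epsilon_m\ge cT^{-\alpha}$. For every algorithm on $\Pi(a)$, Lemma \ref{lem:lower} gives
\[
R_T\ge\tfrac12c_2Ta_m\epsilon_m\ge c\,c'\omega_TT^{1-\alpha}.
\]

\emph{(ii) implies (iii).} A nearly uniform family has $\kappa\le3/2$.

\emph{(iii) implies (i).}
It suffices to prove \eqref{eq:budget}. Put $t_i=2^i-1$ and $\Delta_i=I_{t_{i+1}}-I_{t_i}$, so that $\sum_i\Delta_i\le\log\kappa$. By Lemma \ref{lem:entropy} and \eqref{eq:variance}, $r_t\to0$. For $t_i\le t<t_{i+1}$, telescope $r_t$ along $t,t_{i+1},t_{i+2},\dots$ and apply Lemma \ref{lem:entropy} and \eqref{eq:variance} to each step. This gives
\[
r_t\le C2^{-\alpha i}b_i,\qquad\text{where } b_i=\sum_{l\ge i}2^{-\alpha(l-i)}\sqrt{\Delta_l}.
\]
For $2^i\le T<2^{i+1}$, summing over $t<T$ yields
\[
\frac{R_T}{T^{1-\alpha}}\le Cb_i',\qquad\text{where } b_i'=\sum_{l\le i}2^{-(1-\alpha)(i-l)}b_l .
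\]
Since $0<\alpha<1$, both $b$ and $b'$ are convolutions with summable sequences. Young's inequality, applied twice, gives $\sum_i(b_i')^2\le C\sum_i\Delta_i\le C\log\kappa$. Finally, $\sum_{2^i\le T<2^{i+1}}1/T\le1$, and \eqref{eq:budget} follows.
\end{proof}

\end{document}
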